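\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}

\title{On Dissociatedness and Extremality in Finite Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinite exchangeable network is generated by a single graphon if and only
if it is dissociated. We study what remains of this theorem on $n$ nodes. For
edge values in a finite alphabet $\Sigma$ and fixed $m\geq 3$, the $m$-node
marginal of every dissociated exchangeable distribution is within $o(1)$ in
total variation of a graphon model if $\log|\Sigma|=o(n^{2/3})$. The exponent
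is optimal: with $\log|\Sigma|=O(n^{2/3}\log n)$, the marginal can be
asymptotically singular to every graphon model. If only sets of at most $m$
nodes are required to be independent of the rest, the optimal exponent is
$1/2$. For simple graphs, the approximation holds when $m=o(n^{1/5})$ and can
fail completely when $m/n^{1/3}\to\infty$.
\end{abstract}

\section{Introduction}

Dissociatedness is the simplest independence assumption for a random network:
disjoint sets of nodes induce independent subnetworks. For infinite
exchangeable networks it has a strong consequence. The dissociated
distributions are exactly the extremal ones, and they are exactly the graphon
models, in which the nodes carry independent latent variables and the edges
are independent given these variables \citep{aldous81,aldous85,hoover79}. This
theorem is the usual justification for latent variable models of networks.

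A statistical model, however, is usually specified on a finite set of nodes.
For sequences this causes no difficulty, because exchangeable independent
variables are i.i.d.\ at every sample size. \citet{LRS17} studied the analogous
model for graphs, the manifold $\mathcal{D}_n$ of dissociated exchangeable
distributions on $n$ nodes. They found that its points need not come from
graphons, already for $n=4$. It is then natural to ask how far from a graphon
model a finite dissociated model and its marginals can be.

In this article we address this question for simple graphs and for networks
with edge values in a finite alphabet $\Sigma$. In a multiplex network,
$\log_2|\Sigma|$ is the number of layers. Our contributions are as follows.
(1) We prove that the $m$-node marginal of a dissociated exchangeable
distribution on $n$ nodes is close to a single graphon model as soon as
$n\gg m^7(\log|\Sigma|)^{3/2}$.
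(2) We show by an algebraic construction that the exponent $3/2$ is optimal,
even for $m=3$. For fixed $m\geq3$, dissociatedness therefore implies
approximate extremality up to $n^{2/3}$ layers and, within a factor $\log n$,
no further. If independence from the rest of the network is assumed only for
sets of at most $m$ nodes, the threshold is $n^{1/2}$, with the same precision.
(3) For simple graphs we show that the implication holds for $m=o(n^{1/5})$ and
fails for $m/n^{1/3}\to\infty$. We do not determine the exact exponent in this
last case.

\medskip
\noindent{\bf Related Work.} The finite de Finetti theorems for arrays
\citep{matus95,VA16,LRS17} extend the work of \citet{diaconis77} on sequences.
They approximate the $m$-node marginal by a \emph{mixture} of graphon models,
with error $O(m^2/n)$ for every alphabet. Our examples show that approximation
by one graphon behaves differently in both $m$ and $\Sigma$. Mixture
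representations under weaker symmetry, with iterated exponential bounds, are
given by \citet{DTV21}. Statistical properties of $\mathcal{D}_n$ are studied
in \citet{LRS18}.

The best earlier bounds for a single graphon that we know of come from the
variance of empirical subgraph frequencies. This argument appears in
\citet{LS06}, and \citet{NW20} use a version of it to obtain the rate
$n^{-1/2}$ in Euclidean norm for latent variable causal models. In total
variation it gives an error of order
$(m^2|\Sigma|^{\binom m2}/n)^{1/2}$, which is useful only if
$m^2\log|\Sigma|=O(\log n)$.

Our proofs borrow several ideas. Using the edges to a reference set as a latent
variable is standard in proofs of the Aldous--Hoover theorem
\citep[see][]{austin08}. Choosing the size of a conditioning set by telescoping
entropies comes from \citet{RT12} and \citet{BH17}; see \citet{BGK23} for its
use in finite de Finetti theorems. Theorem~\ref{thm:common} is a direct
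combination of these two ideas. The polynomial identity in
Section~\ref{sec:algebraic} was suggested by the inner product protocol of
\citet{AW09}. The locally defined Gaussian vectors in Section~\ref{sec:simple}
are a device from \citet{CMM09}.

Section~\ref{sec:prelim} contains the definitions and reduces the approximation
problem to an entropy estimate. The positive results are in
Section~\ref{sec:upper} and the examples are in Section~\ref{sec:lower}.

\medskip
\noindent{\bf Notation.} A network on $[n]=\{1,\ldots,n\}$ is a family
$X=(X_{ij})$ of elements of $\Sigma$ indexed by the dyads, that is, the
unordered pairs of distinct nodes. For disjoint $A,B\subseteq[n]$, we write
$X[A]$ for the subnetwork induced by $A$ and $X[A,B]$ for the values on the
dyads between $A$ and $B$. If $X$ has distribution $p$, then $p^m$ is the
distribution of the subnetwork induced by $[m]$. Entropy, mutual information
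and relative entropy are denoted by $H$, $I$ and $D$, with natural logarithms.
All implied constants are absolute.

\section{Probabilities on networks: dissociatedness and graphons}
\label{sec:prelim}

We first recall the two classes of distributions that we compare.

\begin{definition}
A distribution $p$ on networks with node set $[n]$ is {\bf exchangeable} if it
is invariant under permutations of the nodes. It is {\bf $m$-dissociated} if
$X[A]$ and $X[[n]\setminus A]$ are independent whenever $|A|\leq m$, and
{\bf dissociated} if this holds for every $A$.
\end{definition}

For $\Sigma=\{0,1\}$, M\"obius inversion identifies the dissociated
exchangeable distributions with the points of $\mathcal{D}_n$.

A {\bf graphon} $W$ consists of a probability space $(\Omega,\nu)$ and a
measurable family $W(\cdot\mid u,v)=W(\cdot\mid v,u)$ of distributions on
$\Sigma$. Its model on $m$ nodes is
\[
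q_W^m(x)=\int\prod_{i<j}W(x_{ij}\mid u_i,u_j)\,\nu(du_1)\cdots\nu(du_m).
\]
These are the marginals of the extremal exchangeable distributions on infinite
networks. The quantity we study is
\[
\delta(p,m)=\inf_W d_{\mathrm{TV}}(p^m,q^m_W)\in[0,1],
\]
which is nondecreasing in $m$. The following lemma turns approximate latent
variables into a graphon. In the lemma and throughout Section~\ref{sec:upper},
$m\geq 3$, $S=[m]$ and $S'=S\setminus\{1,2\}$, and $X^-$ denotes $X[S]$ with
the entry $X_{12}$ removed.

\begin{lemma}\label{lem:decouple}
Let $\alpha,U_1,\ldots,U_m$ be random variables with finitely many values.
Suppose that $\alpha$ is independent of $X[S]$ and that, given $\alpha$, the
joint distribution of $U=(U_i)_{i\in S}$ and $X[S]$ is invariant under
permutations of $S$. Put
\[
\Delta_1=\sum_{i=1}^m H(U_i\mid\alpha)-H(U\mid\alpha),\qquad
\Delta_2=I(X_{12};X^-,U\mid U_1,U_2,\alpha).
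\]
Then some graphon $W$ satisfies
$D(p^m\,\|\,q^m_W)\leq\Delta_1+\binom m2\Delta_2$.
\end{lemma}

\begin{proof}
Let $\nu_\alpha$ be the distribution of $U_1$ given $\alpha$. Let
$W_\alpha(\cdot\mid u,v)$ be the distribution of $X_{12}$ given $\alpha$,
$U_1=u$ and $U_2=v$, taken to be uniform where it is undefined. This kernel is
symmetric by the invariance assumption. The relative entropy of the conditional
distribution of $(U,X[S])$ with respect to
$\prod_i\nu_\alpha(u_i)\prod_{i<j}W_\alpha(x_{ij}\mid u_i,u_j)$ has expectation
\[
\Delta_1+\sum_{i<j}H(X_{ij}\mid U_i,U_j,\alpha)-H(X[S]\mid U,\alpha).
\]
By the chain rule and invariance,
$H(X[S]\mid U,\alpha)\geq\binom m2H(X_{12}\mid X^-,U,\alpha)$. The expectation
is therefore at most $\Delta_1+\binom m2\Delta_2$. Discarding $U$ does not
increase relative entropy, and $X[S]$ has distribution $p^m$ given any value of
$\alpha$. Hence $W=W_\alpha$ satisfies the bound for some value of $\alpha$.
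\end{proof}

We will use two simple facts repeatedly. First, by exchangeability, the joint
entropy of the values on a set of dyads is unchanged when the nodes are
relabeled. Second, if $\eta$ takes values in $[0,B]$ and $t$ is uniform on
$\{0,\ldots,\tau-1\}$, then by telescoping
\begin{equation}\label{eq:tele}
\E[\eta(t)-\eta(t+k)]\leq kB/\tau .
\end{equation}

\section{Aldous--Hoover theorems for finite dissociated networks}
\label{sec:upper}

In this section $h\geq1$ is any upper bound on $H(X_{12})$, for example
$\max(1,\log|\Sigma|)$. The latent variable of a node will be its vector of
edge values to a set of other nodes, which we call its {\bf anchors}.

\subsection{Common anchors}

The simplest choice gives every node the same anchors.

\begin{theorem}\label{thm:common}
Let $p$ be exchangeable and $m$-dissociated on $n\geq m^5h^2$ nodes. Then some
graphon $W$ satisfies
\[
D(p^m\,\|\,q_W^m)\leq\left(m^5h^2/n\right)^{1/2}.
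\]
\end{theorem}

\begin{proof}
Put $\tau=\lceil\sqrt{mn}\,\rceil$ and $\sigma=\lceil n/2\rceil$. Choose $t$
and $s$ uniformly from $\{0,\ldots,\tau-1\}$ and $\{0,\ldots,\sigma-1\}$,
independently of each other and of $X$. Since $n\geq81m$, there are disjoint
sets $T,A\subseteq[n]\setminus S$ of sizes $t$ and $s$. We apply
Lemma~\ref{lem:decouple} with $\alpha=(t,s,X[T\cup A])$ and $U_i=X[i,T]$.

For fixed $s$, let $\eta(t)\in[0,h]$ be the value of
$H(X_{12}\mid U_1,U_2,\alpha)$ when $|T|=t$. Moving $S'$ into $T$ adds $X^-$
and $U$ to the conditioning. Thus
$\Delta_2\leq\E[\eta(t)-\eta(t+m-2)]\leq mh/\tau$.

For fixed $t$, let $\eta'(s)\in[0,th]$ be the value of $H(U_i\mid\alpha)$ when
$|A|=s$. Moving the nodes $1,\ldots,i-1$ into $A$ adds $U_1,\ldots,U_{i-1}$ to
the conditioning. Thus
\[
\Delta_1=\sum_{i}I(U_i;U_1,\ldots,U_{i-1}\mid\alpha)
\leq\sum_i\E[\eta'(s)-\eta'(s+i-1)]
\leq\binom m2\frac{(\tau-1)h}{2\sigma}.
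\]
Both $m/\tau$ and $(\tau-1)/(2\sigma)$ are at most $\sqrt{m/n}$, and the result
follows.
\end{proof}

\subsection{From common anchors to separate anchors}

For fixed $m$, Theorem~\ref{thm:common} requires $h=o(n^{1/2})$. We will see in
Theorem~\ref{thm:sharp} that its hypotheses allow no better exponent. To go
further we must use the independence of two large sets of nodes, and for this
we give different nodes disjoint sets of anchors. Take two such sets, each of
size $\tau$, and attach many further nodes to each. The two subnetworks are
independent. Conditioning on the dyads between the anchor sets creates at most
$\tau^2h$ of mutual information, and this amount is shared among order $n^2$
pairs of attached nodes. It remains to check that separate anchors still make
the edges nearly independent.

\begin{theorem}[{\bf Aldous--Hoover theorem for finite dissociated networks}]
\label{thm:main}
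Let $p$ be exchangeable and dissociated on $n\geq m^7h^{3/2}$ nodes. Then some
graphon $W$ satisfies
\[
D(p^m\,\|\,q_W^m)\leq5\left(m^7h^{3/2}/n\right)^{1/3}.
\]
\end{theorem}

\begin{proof}
Put $x=(m/n)^{1/3}$ and $\varepsilon=x\sqrt h$, so that
$x\leq\varepsilon\leq m^{-2}$. Let
\[
M=\lceil1/\varepsilon\rceil,\qquad \tau=\lceil xn/M\rceil,\qquad
\sigma=\lceil n/(2M)\rceil .
\]
Choose $t_0,\ldots,t_M$ uniformly from $\{0,\ldots,\tau-1\}$, choose
$s_1,\ldots,s_M$ uniformly from $\{0,\ldots,\sigma-1\}$, and choose a uniform
injection $c\colon S\to[M]$. All these choices are independent of each other
and of $X$. Since
\[
m+(M+1)(\tau-1)+M(\sigma-1)\leq(x^3+2x+1/2)\,n\leq n,
\]
we can place disjoint sets $T_0,\ldots,T_M$ and $A_1,\ldots,A_M$ of the chosen
sizes in $[n]\setminus S$, by a fixed rule. Write $T=T_0\cup\cdots\cup T_M$ and
$Y_k=X[A_k,T_k]$. Let $\alpha$ consist of the sizes, $X[T]$ and
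$Y_1,\ldots,Y_M$, and let
\[
U_i=(c(i),V_i),\qquad V_i=X[i,T_{c(i)}].
\]
The hypotheses of Lemma~\ref{lem:decouple} hold. Since $c$ is independent of
$(X,\alpha)$,
\begin{align}
\Delta_1&=\log\frac{M^m}{M(M-1)\cdots(M-m+1)}
+\sum_{j<i}I(V_i;V_j\mid V_1,\ldots,V_{j-1},\alpha,c),\label{eq:D1}\\
\Delta_2&=I(X_{12};X^-,V_3,\ldots,V_m\mid V_1,V_2,\alpha,c).\label{eq:D2}
\end{align}
The logarithm is at most $m^2/M$, because $M\geq2m$. By symmetry, every value
of $c$ contributes equally to the other terms, so we take $c(i)=i$. We estimate
these terms for fixed sizes and then average over the sizes.

We begin with \eqref{eq:D2}. The variable $\alpha'=(\alpha,X[T\cup S'])$
determines $V_3,\ldots,V_m$ and $X[S']$. By the chain rule, the mutual
information in \eqref{eq:D2} is at most $I_0+I_1+I_2$, where
\begin{align*}
I_0&=I(X_{12};\alpha'\mid V_1,V_2,\alpha),\\
I_1&=I(X_{12};X[1,S']\mid V_1,V_2,\alpha'),\\
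I_2&=I(X_{12};X[2,S']\mid V_1,V_2,X[1,S'],\alpha').
\end{align*}
Regard $H(X_{12}\mid V_1,V_2,\alpha)\in[0,h]$ as a function $\eta_0(t_0)$, with
the other sizes fixed. Moving $S'$ into $T_0$ changes $\alpha$ into $\alpha'$,
so $I_0=\eta_0(t_0)-\eta_0(t_0+m-2)$.

Next, regard $H(X[2,S']\mid V_2,\alpha')\in[0,mh]$ as a function $\eta_2(t_2)$.
This entropy does not involve node $1$. Moving node $1$ into $T_2$ adds
$X_{12}$ to $V_2$. It also adds $X[1,T\cup S'\cup A_2]$ to $\alpha'$, and these
values include $V_1$ and $X[1,S']$. Therefore
\begin{align*}
I_2&=H(X[2,S']\mid V_1,V_2,X[1,S'],\alpha')
-H(X[2,S']\mid X_{12},V_1,V_2,X[1,S'],\alpha')\\
&\leq\eta_2(t_2)-\eta_2(t_2+1).
\end{align*}
Moving node $2$ into $T_1$ gives in the same way
$I_1\leq\eta_1(t_1)-\eta_1(t_1+1)$, where
$\eta_1(t_1)=H(X[1,S']\mid V_1,\alpha')$. Three applications of
\eqref{eq:tele} yield
\begin{equation}\label{eq:edges}
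\Delta_2\leq3mh/\tau\leq3Mx^2h .
\end{equation}

We turn to the term of \eqref{eq:D1} indexed by $j<i$. Fix all sizes except
$s_i$ and $s_j$, and let
\[
\beta=\bigl(X[T],\ (Y_k)_{k\neq i,j},\ V_1,\ldots,V_{j-1}\bigr).
\]
Let $\bar Y_i$ and $\bar Y_j$ be the arrays $Y_i$ and $Y_j$ formed with sets
$\bar A_i$ and $\bar A_j$ of size $\sigma$. There is room for these sets,
because the nodes $i$ and $j$ do not occur in $\beta$. Each of the two arrays
has $\sigma$ rows. Expand $I(\bar Y_i;\bar Y_j\mid\beta)$ by the chain rule
over the rows of both arrays. The summand indexed by $(s_i,s_j)$ is the mutual
information between row $s_i+1$ of $\bar Y_i$ and row $s_j+1$ of $\bar Y_j$,
given $\beta$ and the earlier rows of both. By exchangeability it equals
$I(V_i;V_j\mid V_1,\ldots,V_{j-1},\alpha)$ for these sizes. The average of our
term over $s_i$ and $s_j$ is thus $\sigma^{-2}I(\bar Y_i;\bar Y_j\mid\beta)$.

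Now put $\gamma=X[T_i,T\setminus T_i]$ and
\[
Z=(X[T_i],\bar Y_i),\qquad
Z'=\bigl(X[T\setminus T_i],\ \bar Y_j,\ (Y_k)_{k\neq i,j},\
V_1,\ldots,V_{j-1}\bigr).
\]
The variable $Z$ involves only nodes in $T_i\cup\bar A_i$, and $Z'$ involves
none of these nodes. Dissociatedness gives $I(Z;Z')=0$, and hence
\[
I(\bar Y_i;\bar Y_j\mid\beta)\leq I(Z;Z'\mid\gamma)
\leq I(Z;Z')+H(\gamma)\leq h\,t_i\sum_{k\neq i}t_k .
\]
Averaging over the remaining sizes, we obtain
\begin{equation}\label{eq:nodes}
\Delta_1\leq\frac{m^2}{M}+\binom m2\frac{M(\tau-1)^2h}{4\sigma^2}
\leq\frac{m^2}M+\binom m2Mx^2h .
\end{equation}
Finally, $x^2h=\varepsilon^2$ and $1/\varepsilon\leq M\leq2/\varepsilon$. So
\eqref{eq:edges} and \eqref{eq:nodes} give
$\Delta_1+\binom m2\Delta_2\leq5m^2\varepsilon$, which is the stated bound.
\end{proof}

Pinsker's inequality now gives the following.

\begin{corollary}\label{cor:upper}
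Let $p_n$ be an exchangeable distribution on $n$ nodes with alphabet
$\Sigma_n$. Then $\delta(p_n,m)\to0$ in each of the following cases:
\begin{enumerate}
\item $p_n$ is dissociated, $m$ is fixed and $\log|\Sigma_n|=o(n^{2/3})$;
\item $p_n$ is $m$-dissociated, $m$ is fixed and $\log|\Sigma_n|=o(n^{1/2})$;
\item $p_n$ is $m$-dissociated, $\Sigma_n=\{0,1\}$ and $m=o(n^{1/5})$.
\end{enumerate}
\end{corollary}

\section{Dissociated distributions far from every graphon}\label{sec:lower}

Throughout this section $n$ is sufficiently large.

\subsection{Optimality of the exponents $2/3$ and $1/2$}\label{sec:algebraic}

We show that the first two cases of Corollary~\ref{cor:upper} are sharp up to a
factor $\log n$. The nodes in our example share a random key, which solves a
linear system indexed by the node labels that are present. A symmetry of the
construction hides the key from the observed network. A relation on triangles
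then prevents any graphon from imitating it.

Let $\F$ be the field whose order $N$ is the power of two with
$n^{30}\leq N<2n^{30}$. Fix a function $K\colon\F^2\to\F$, to be chosen in
Lemma~\ref{lem:sound}. Take a connected bipartite graph whose left and right
vertices are both numbered $0,\ldots,r-1$, with edges $(u_e,v_e)$ for
$e=0,\ldots,d-1$. We consider two cases:
\begin{itemize}
\item[(C)] the complete bipartite graph, with $r=\lceil n^{1/3}\rceil$ and
$d=r^2$;
\item[(P)] a path, with $r=\lceil n^{1/2}\rceil$ and $d=2r-1$.
\end{itemize}
In both cases $dr\geq n$. Call a polynomial over $\F$ {\bf short} if it has
degree less than $d$ in each variable. Let $\Lambda$ be the $\F[x,y]$-linear
map defined by
\[
\Lambda z^e=x^{du_e}y^{dv_e},\qquad 0\leq e<d .
\]
For $a\neq0$, the map $f\mapsto(\Lambda f)(a,\cdot)$ sends the short
polynomials $f(y,z)$ onto the polynomials of degree less than $dr$. The same is
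true of $g\mapsto(\Lambda g)(\cdot,a)$ for short $g(x,z)$. We generate a
network in four steps.
\begin{enumerate}
\item Draw independent uniform {\bf labels} $a_1,\ldots,a_n\in\F\setminus\{0\}$.
Write $L_A=\{a_i:i\in A\}$ and $L=L_{[n]}$.
\item Draw a uniform {\bf key} on $L$. A key is a family
$(\phi_a,\psi_a)_{a\in L}$ of univariate polynomials of degree less than $dr$
such that $\phi_a(b)-\psi_b(a)=K(a,b)$ for all $a,b\in L$.
\item Draw short polynomials $f_i(y,z)$, $g_i(x,z)$ and $k_i(x,y)$ for
$i\in[n]$, independently and uniformly subject to
$(\Lambda f_i)(a_i,\cdot)=\phi_{a_i}$ and
$(\Lambda g_i)(\cdot,a_i)=\psi_{a_i}$.
\item For each ordered pair $i\neq j$ put
\begin{align*}
P_{ij}(z)&=f_i(a_j,z)-g_j(a_i,z),\\
Q_{ij}(x)&=g_i(x,a_j)-k_j(x,a_i),\\
R_{ij}(y)&=k_i(a_j,y)-f_j(y,a_i).
\end{align*}
Let $X_{ij}$ be the unordered pair of the {\bf records}
$(a_i,P_{ij},Q_{ij},R_{ij})$ and $(a_j,P_{ji},Q_{ji},R_{ji})$.
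\end{enumerate}
Every key on a subset of $L$ extends to a key on $L$, because each new
polynomial has to be prescribed at only $|L|\leq dr$ points. In particular keys
exist. They form an affine space, so the restriction of a uniform key to a
subset of $L$ is a uniform key on that subset. The alphabet $\Sigma$ is the set
of unordered pairs of records, and $|\Sigma|\leq N^{6d+2}$.

\begin{lemma}\label{lem:diss}
For every $K$, the distribution $p$ of $X$ is exchangeable. It is dissociated
in case (C) and $d$-dissociated in case (P).
\end{lemma}

\begin{proof}
Exchangeability is clear. Fix $A\subseteq[n]$, with $|A|\leq d$ in case (P). We
claim that, given the labels and the key, the distribution of $X[A]$ depends
only on $(a_i)_{i\in A}$. The lemma follows from this claim. Indeed, $X[A]$ and
$X[[n]\setminus A]$ are independent given the labels and the key. After
averaging over the key, the distribution of $X[[n]\setminus A]$ depends only on
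$(a_i)_{i\notin A}$, and the labels are independent.

Two keys on $L_A$ differ by a family $(\phi'_a,\psi'_a)$ with
$\phi'_a(b)=\psi'_b(a)$ for $a,b\in L_A$. It is enough to find a short
polynomial $\gamma(x,y,z)$ such that
\begin{equation}\label{eq:gauge}
(\Lambda\gamma)(a,\cdot)=\phi'_a,\qquad(\Lambda\gamma)(\cdot,a)=\psi'_a,
\qquad a\in L_A .
\end{equation}
For then we add $\gamma(a_i,y,z)$ to $f_i$, $\gamma(x,a_i,z)$ to $g_i$ and
$\gamma(x,y,a_i)$ to $k_i$, for all $i\in A$. This carries the distribution of
these polynomials under one key to their distribution under the other, and it
leaves $X[A]$ unchanged.

Let $(\ell_a)_{a\in L_A}$ be the Lagrange basis for $L_A$. The polynomial
\begin{equation}\label{eq:glue}
\sum_a\ell_a(x)\phi'_a(y)+\sum_b\ell_b(y)\psi'_b(x)
-\sum_{a,b}\ell_a(x)\ell_b(y)\phi'_a(b)
\end{equation}
restricts to $\phi'_a$ on $x=a$ and to $\psi'_b$ on $y=b$. In case (C),
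$\Lambda$ is a bijection from the short monomials in $x,y,z$ to the monomials
in $x,y$ of degree less than $dr$ in each variable. The preimage of
\eqref{eq:glue} therefore satisfies \eqref{eq:gauge}.

In case (P), choose short $f'_a(y,z)$ and $g'_b(x,z)$ with
$(\Lambda f'_a)(a,\cdot)=\phi'_a$ and $(\Lambda g'_b)(\cdot,b)=\psi'_b$. Fix
$a,b\in L_A$ and write $f'_a(b,z)-g'_b(a,z)=\sum_e\pi_ez^e$. The edge weights
$\pi_ea^{du_e}b^{dv_e}$ sum to $\phi'_a(b)-\psi'_b(a)=0$. Since the graph is
connected, this weighting is a linear combination of differences of indicators
of adjacent edges. Hence it is the sum of a weighting with total zero at every
right vertex and a weighting with total zero at every left vertex. In other
words,
\[
f'_a(b,z)-g'_b(a,z)=P'_{ab}(z)+P''_{ab}(z),\qquad
(\Lambda P'_{ab})(a,\cdot)=0,\qquad(\Lambda P''_{ab})(\cdot,b)=0 .
\]
Subtract $\sum_b\ell_b(y)P'_{ab}(z)$ from $f'_a$ and add
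$\sum_a\ell_a(x)P''_{ab}(z)$ to $g'_b$. The new polynomials are short because
$|L_A|\leq d$. They still have the images $\phi'_a$ and $\psi'_b$, and now
$f'_a(b,z)=g'_b(a,z)$ for all $a,b\in L_A$. Formula \eqref{eq:glue}, with
$f'_a,g'_b$ in place of $\phi'_a,\psi'_b$, gives a short $\gamma$ that
restricts to $f'_a$ on $x=a$ and to $g'_b$ on $y=b$. This $\gamma$ satisfies
\eqref{eq:gauge}.
\end{proof}

Call a network $(x_{12},x_{13},x_{23})$ on three nodes {\bf valid} if there are
distinct $a,b,c$ such that its entries carry the labels $\{a,b\}$, $\{a,c\}$
and $\{b,c\}$ respectively, and
\begin{equation}\label{eq:valid}
P(c)+Q(a)+R(b)=0,\qquad(\Lambda P)(a,b)=K(a,b).
\end{equation}
Here $P$ is taken from the record of $x_{12}$ with label $a$, $Q$ from the
record of $x_{23}$ with label $b$, and $R$ from the record of $x_{13}$ with
label $c$. In our construction the six terms of
$P_{12}(a_3)+Q_{23}(a_1)+R_{31}(a_2)$ cancel in pairs, and
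$(\Lambda P_{12})(a_1,a_2)=\phi_{a_1}(a_2)-\psi_{a_2}(a_1)$. So the subnetwork
on $[3]$ is valid whenever $a_1,a_2,a_3$ are distinct.

\begin{lemma}\label{lem:sound}
In each of the cases (C) and (P), the function $K$ can be chosen so that
$\delta(p,3)\geq1-11/n$.
\end{lemma}

\begin{proof}
Put $\tau=n^3$ and $J=n^6$. Consider strings $\omega,\omega'\in\Sigma^\tau$,
distinct $a,b\in\F$ and a short polynomial $P(z)$. We call $(a,b,P)$ a
{\bf candidate} for $(\omega,\omega')$ if there is a set of $2n^2$ indices $t$,
with pairwise distinct elements $c_t\notin\{a,b\}$, such that:
$\omega_t$ has labels $\{a,c_t\}$; $\omega'_t$ has labels $\{b,c_t\}$; and the
first equation in \eqref{eq:valid} holds with $c=c_t$, $x_{13}=\omega_t$ and
$x_{23}=\omega'_t$. This notion does not involve $K$.

Each index in such a set determines $a$, $b$, $c_t$ and $P(c_t)$. The index
sets of two different candidates therefore share fewer than $d$ elements. If
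there were $n$ candidates, their index sets would cover at least
$2n^3-\binom n2d>\tau$ indices. So each pair of strings has fewer than $n$
candidates.

We choose $K$ with the following property.
\begin{itemize}
\item[($*$)] For any strings $\omega_1,\ldots,\omega_J$ and
$\omega'_1,\ldots,\omega'_J$, fewer than $J^2/n$ pairs $(a,b)$ occur in a
candidate $(a,b,P)$ for some $(\omega_i,\omega'_j)$ with
$(\Lambda P)(a,b)=K(a,b)$.
\end{itemize}
To see that this is possible, draw $K$ uniformly. For fixed strings there are
at most $nJ^2=n^{13}$ candidates in all. Failure of ($*$) requires $n^{11}$ of
them, with distinct $(a,b)$, to agree with $K$. This has probability at most
$(n^{13}/N)^{n^{11}}\leq N^{-n^{11}/2}$. The number of choices of strings is
$|\Sigma|^{2J\tau}\leq N^{2n^{10}}$, so some $K$ satisfies ($*$).

Now let $W$ be any graphon. Call $a\in\F$ {\bf light} if, under $q^2_W$, it is
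a label of $X_{12}$ with probability at most $n/N$. At most $2N/n$ labels are
not light. Let $\mathcal{V}$ be the set of valid networks whose three labels
are light. Then $p^3(\mathcal{V})\geq1-7/n$, and it remains to show that
$q_W^3(\mathcal{V})<4/n$.

Suppose not. Sample a network from $W$ on three disjoint node sets $B_1,B_2,T$
of sizes $J,J,\tau$. Two disjoint dyads are independent, so they share a light
label with probability at most $2n/N$. The probability that some two disjoint
dyads do so is at most $(3J)^4\cdot2n/N\leq1/n$. Hence there is an outcome in
which no two disjoint dyads share a light label and at least a fraction $3/n$
of the triples in $B_1\times B_2\times T$ induce members of $\mathcal{V}$.

In this outcome, at least $J^2/n$ pairs $(i,j)\in B_1\times B_2$ lie in at
least $2\tau/n=2n^2$ such triples $(i,j,t)$. Fix one of these pairs. For
$t\neq t'$ the dyads $it$ and $jt'$ share no light label. It follows that all
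its triples give the same ordered pair $(a,b)$, hence the same $P$, and that
their third labels $c_t$ are distinct. Thus $(a,b,P)$ is a candidate for
$(X[i,T],X[j,T])$, and $(\Lambda P)(a,b)=K(a,b)$.

Let $(i',j')$ be another of these pairs, giving $(a',b')$. If $i\neq i'$, then
$a$ and $a'$ occur on disjoint dyads $it$ and $i't'$, so $a\neq a'$. Likewise
$j\neq j'$ implies $b\neq b'$. We have found $J^2/n$ distinct pairs $(a,b)$,
which contradicts ($*$).
\end{proof}

Lemmas~\ref{lem:diss} and~\ref{lem:sound}, together with the bound
$\log|\Sigma|\leq(6d+2)\log N$, prove the following.

\begin{theorem}[{\bf Optimality of the exponents}]\label{thm:sharp}
For all large $n$ there is a dissociated exchangeable distribution $p$ on $n$
nodes with
\[
\log|\Sigma|=O(n^{2/3}\log n)\qquad\text{and}\qquad
\delta(p,m)\geq1-11/n\quad\text{for }3\leq m\leq n .
\]
There is also a $\lceil\sqrt n\,\rceil$-dissociated exchangeable distribution
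that satisfies the same lower bound with $\log|\Sigma|=O(n^{1/2}\log n)$.
\end{theorem}

\subsection{Simple graphs}\label{sec:simple}

We now take $\Sigma=\{0,1\}$ and let $m$ grow. The example uses a large matrix
whose principal submatrices of order $n$ are all covariance matrices, although
the matrix itself is far from being one.

\begin{theorem}\label{thm:simple}
Let $m=m(n)\leq n$ satisfy $m/n^{1/3}\to\infty$. Then there are dissociated
exchangeable distributions $p_n$ on simple graphs with $n$ nodes such that
$\delta(p_n,m)\to1$.
\end{theorem}

\begin{proof}
Let $N$ be the power of two with $m^3\leq N<2m^3$. Draw symmetric $N\times N$
matrices $K_1,\ldots,K_N$ with zero diagonal and independent uniform signs
above it. For such a matrix $K$ of order $r$, Hoeffding's inequality on a
$1/4$-net of the unit sphere bounds the operator norm by
$\PP(\|K\|>t)\leq2\cdot9^re^{-t^2/16}$. By a union bound, we may fix the
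matrices and an absolute constant $C$ so that
\begin{equation}\label{eq:norms}
\|K_c[L]\|\leq C\sqrt{n\log(eN/n)},\qquad
\|K_c\|\leq C\sqrt N,\qquad\|K_c\circ K_{c'}\|\leq C\sqrt N
\end{equation}
for all $c\neq c'$ and all $L\subseteq[N]$ with $|L|\leq n$. Here $K_c[L]$ is a
principal submatrix and $\circ$ is the entrywise product. Let $\theta$ be the
reciprocal of the first bound. Then $\theta\to0$ and $m^3\theta^2\to\infty$,
and each $\mathrm{Id}+\theta K_c[L]$ is a covariance matrix.

\smallskip
\noindent\emph{The distribution.} Let $2^\beta=2N$, and identify the words in
$\{0,1\}^\beta$ with $\{\mathrm{hub},\mathrm{leaf}\}\times[N]$. The nodes
receive independent types. With probability $1/4$ a node receives a uniform
word, so that it is a hub or a leaf with a label in $[N]$. Otherwise it is a
probe with a uniform index in $[2\beta]$, a set that we identify with
$[\beta]\times\{0,1\}$. Let $L$ be the set of labels of the leaves. There are
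three kinds of edges.
\begin{itemize}
\item Each hub independently draws a centered Gaussian vector $(g_a)_{a\in L}$
with covariance $\mathrm{Id}+\theta K_c[L]$, where $c$ is its label. It is
joined to the leaves whose label $a$ has $g_a>0$.
\item A probe with index $(s,\epsilon)$ is joined to the nodes whose word has
$s$th bit equal to $\epsilon$.
\item Two probes with indices $\rho,\rho'\in[2\beta]$ are joined independently
with probability $1-(\rho+\rho')/(16\beta)$.
\end{itemize}
The resulting distribution $p_n$ is exchangeable. Given the types, disjoint
sets of nodes induce independent graphs. The distribution of each such graph
depends only on the types in its own set, because a marginal of the Gaussian
vector has the corresponding principal submatrix as its covariance. So $p_n$ is
dissociated, and this remains true when the types are observed with the graph.

\smallskip
\noindent\emph{Reading the words.} A probe with index $\rho$ is joined to the
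other nodes independently, with probability
\[
\frac18+\frac34\Bigl(1-\frac{\rho+\beta+1/2}{16\beta}\Bigr)\geq\frac{11}{16}.
\]
These probabilities are $3/(64\beta)$ apart. A node with a word can be joined
only to nodes whose types lie in a set of probability $5/8$. Let $B$ be a block
of $\beta^4$ nodes and let $i\notin B$. By Hoeffding's inequality, with
probability $1-e^{-\Omega(\beta^2)}$ every index occurs in $B$ and the degrees
in $X[B\cup\{i\}]$ identify all the probes and their indices. There is thus a
fixed decoder, a function of $X[B\cup\{i\}]$, which with this probability
returns the word of $i$, or the answer ``probe'' if $i$ is a probe.

Inside $[m]$ choose disjoint sets $I_1,I_2,I_3$ of size $k=\lfloor m/4\rfloor$
and $\beta$ further disjoint blocks. We decode every node of
$I_1\cup I_2\cup I_3$ once with each block. Under $p_n^m$, let $\ell_i$ be the
correct answer for node $i$. With probability $1-o(1)$ all answers are correct.

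Now fix any graphon $W$; all estimates below are uniform in $W$. Under $q_W^m$,
the $\beta$ answers for node $i$ are i.i.d.\ given its latent variable $u_i$.
Let $\ell_i=\ell(u_i)$ be the most likely answer, with ties broken by a fixed
rule. Every other answer has conditional probability at most $1/2$. So the
probability that the answers for some node all agree but differ from $\ell_i$
is at most $m2^{1-\beta}=o(1)$.

\smallskip
\noindent\emph{The test.} Call a word light if $\ell(u)$ equals it with
$\nu$-probability at most $2/N$. At most $N/2$ words are not light. Let
$\xi_{it}=2X_{it}-1$. For $(i,j,t)\in I_1\times I_2\times I_3$ put
\[
\zeta_{ijt}=K_c(a,b)\,\xi_{it}\,\xi_{jt}
\]
if $\ell_i=(\mathrm{leaf},a)$, $\ell_j=(\mathrm{leaf},b)$ and
$\ell_t=(\mathrm{hub},c)$ are all light, and put $\zeta_{ijt}=0$ otherwise. Let
$Z$ be the average of these $k^3$ variables. We will show that
\begin{equation}\label{eq:moments}
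\E_pZ=\Omega(\theta),\qquad\operatorname{Var}_pZ=o(\theta^2),\qquad
\E_qZ^2=o(\theta^2),
\end{equation}
where the subscripts refer to $p_n^m$ and $q^m_W$. Consider the event that the
answers agree for each node and that $Z$, computed from these answers, is at
least $\frac12\E_pZ$. This event depends only on the graph. By
\eqref{eq:moments} and Chebyshev's inequality, its probability is $1-o(1)$
under $p_n^m$ and $o(1)$ under $q_W^m$. So \eqref{eq:moments} proves the
theorem.

\smallskip
\noindent\emph{Moments under $p_n^m$.} The signs of two standard normal
variables with correlation $\kappa$ have correlation $(2/\pi)\arcsin\kappa$.
Given the types, $\zeta_{ijt}$ therefore either vanishes or has mean
$(2/\pi)\arcsin\theta\leq\theta$. The second case has probability at least
$16^{-3}-o(1)$. This proves the first part of \eqref{eq:moments}.

Consider two triples $(i,j,t)$ and $(i',j',t')$, with variables $\zeta$ and
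$\zeta'$. If the triples are disjoint, the variables are independent. If they
meet but $t\neq t'$, the variables are independent given the types, so
$\E_p\zeta\zeta'\leq\theta^2$. Such pairs form a fraction $O(1/k)$ of all
pairs.

If $t=t'$, the set $\{i,j,i',j'\}$ has four, three or two elements, for
fractions $O(k^{-1})$, $O(k^{-2})$ and $O(k^{-3})$ of the pairs. Two of its
elements have the same word with probability $O(1/N)$. Outside this event, the
conditional mean of $\zeta\zeta'$ is $O(\theta^2)$, $O(\theta)$ and $O(1)$
respectively. For the first of these bounds, note that the expected product of
the signs of four standard normal variables is a smooth function of their
correlations near zero, and that it vanishes when at most one correlation is
nonzero. Altogether,
\[
\operatorname{Var}_pZ=O(\theta^2k^{-1}+\theta k^{-2}+k^{-3}+N^{-1})
=o(\theta^2).
\]

\smallskip
\noindent\emph{Moments under $q_W^m$.} For $A\subseteq\{i,j,t\}$, let $v_A$ be
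the second moment of the conditional expectation of $\zeta_{ijt}$ given the
latent variables and edges within $A$. Then $v_A$ increases with $A$, and
expanding the square gives $\E_qZ^2\leq\sum_Ak^{-|A|}v_A$. Write
$w(u,u')=2W(1\mid u,u')-1$. For a function $F\colon\Omega\to[-1,1]$, define
$\hat F\in\mathbb{R}^N$ by
\[
\hat F(a)=\int F(u)\,1\{\ell(u)=(\mathrm{leaf},a)\}\,\nu(du)
\]
if $(\mathrm{leaf},a)$ is light, and $\hat F(a)=0$ otherwise. Then
$\|\hat F\|_2^2\leq4/N$.

To bound $v_{\{i,t\}}$, condition on $u_t$, with light word
$(\mathrm{hub},c)$, and take $F=w(\cdot,u_t)$. The conditional expectation of
$\zeta_{ijt}$ is $\xi_{it}(K_c\hat F)(a)$ if $\ell_i=(\mathrm{leaf},a)$ is
light, and zero otherwise. Its second moment is at most
$(2/N)\|K_c\hat F\|_2^2=O(1/N)$, by \eqref{eq:norms}. The same bound holds for
$v_{\{j,t\}}$, and hence for all $v_A$ with $|A|\leq1$.

To bound $v_{\{i,j\}}$, write the square of the conditional expectation using
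two independent latent variables $u_t$ and $u_{t'}$. Condition on them, with
light words $(\mathrm{hub},c)$ and $(\mathrm{hub},c')$, and take
$F=w(\cdot,u_t)w(\cdot,u_{t'})$. Integration over $u_i$ and $u_j$ gives
$\hat F^\top(K_c\circ K_{c'})\hat F$. This is $O(N^{-1/2})$ if $c\neq c'$, by
\eqref{eq:norms}. The case $c=c'$ has probability at most $2/N$, and then the
value is at most one. Since $v_{\{i,j,t\}}\leq1$, we conclude that
\[
\E_qZ^2=O(N^{-1}+k^{-2}N^{-1/2}+k^{-3})=O(m^{-3})=o(\theta^2).
\]
This proves \eqref{eq:moments}.
\end{proof}

\noindent{\bf Remark.} Suppose that in addition $m=o(n^{1/2})$. By the finite
de Finetti theorem of \citet{LRS17}, the marginal $p_n^m$ is then within $o(1)$
of an infinitely extendable distribution. It is also exactly dissociated, and
yet it is asymptotically singular to the marginal of every extremal
distribution.

\section{Conclusions}

The infinite theory makes two statements: every exchangeable network is a
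mixture of graphon models, and every dissociated exchangeable network is a
single graphon model. On $n$ nodes they have different ranges of validity. The
first holds approximately for $m=o(n^{1/2})$ and every alphabet. For fixed
$m\geq3$, the second holds for $\log|\Sigma|=o(n^{2/3})$ and can fail
completely at $\log|\Sigma|=O(n^{2/3}\log n)$. The two cases of
Theorem~\ref{thm:sharp}, with Theorem~\ref{thm:main}, also show that
independence between large sets of nodes constrains the distribution of a
triangle in ways that independence of small sets from the rest does not.

Two questions remain open. We do not know whether the factor $\log n$ in
Theorem~\ref{thm:sharp} can be removed. For simple graphs, the critical
exponent for $m$ lies between $1/5$ and $1/3$, and we conjecture that it is
$1/3$.

\end{document}
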